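\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\range}{range}

\begin{document}

\begin{frontmatter}

\title{A short proof of the compatibility theorem in local Fourier analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodrigo, Gaspar and Zikatanov justified local Fourier analysis (LFA) for
certain non-periodic problems by showing that a multigrid cycle is
LFA-compatible if its components are so on every level. We observe that the
two conditions defining compatibility amount to one identity, which is
preserved by sums, products and inverses. Their theorem follows at once, in
any dimension and for any number of levels. For the constant coefficient
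Dirichlet reaction-diffusion problem on a cube, and a compatible cycle whose
periodic version commutes with the coarsest-grid translations, we also
identify the parts of the Fourier symbols that give the exact convergence
factor.
\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep odd extension \sep intertwining relation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since the work of Brandt~\cite{Bra77}, local Fourier analysis (LFA) has been
the usual way to predict how fast a geometric multigrid method converges. For
periodic model problems the prediction is exact, and rigorous results in the
presence of boundaries are found in~\cite{Stu82,Bra94}. Rodrigo, Gaspar and
Zikatanov~\cite{RGZ} treat boundaries by embedding the given problem in a
periodic one. Their main result, \cite[Theorem~3.2]{RGZ}, says that a relation
between the two problems, called LFA-compatibility, passes from the components
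of a multigrid cycle to the cycle itself. The only earlier proof known to us
is theirs, for which we refer to the arXiv version. It follows the two
conditions in the definition separately, inserts projections between the
factors of the cycle, and uses a theorem on inverses that rests on two lemmas
and a tensor product computation. It is written out for two grids in one
dimension.

The purpose of this note is to give a simpler proof. We replace the definition
by the equivalent identity $M^PE=EM^D$, where $E$ is the extension operator.
Only one property then has to be followed, no projections are inserted, and
the dimension plays no role. The whole proof consists of
Lemma~\ref{lem:key} and the induction in Theorem~\ref{thm:main}; the other
statements are applications. The embedding and the notion of compatibility are
due to~\cite{RGZ}, where the identity appears for the coefficient matrices as
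Lemma~2.3. The identity is also the textbook description of an invariant
subspace~\cite[Section~7.1]{GVL}, and the use of symmetric extensions to relate
sine and cosine transforms to the Fourier transform is
classical~\cite{Mar94,Str99}. What we add is the use of this identity as a
characterization of compatibility for all the operators in the cycle.

\section{Preliminaries}

\subsection{The Dirichlet and the periodic discretizations}

The model equation is $-\Delta u+cu=f$ on $(0,1)^d$, with a constant $c>0$ and
$u=0$ on the boundary. For $h=1/n$, let $V_h^D$ be the space of complex
functions on the interior grid $\Omega_h=h\mathbb{Z}^d\cap(0,1)^d$. Let $V_h^P$
be the space of complex functions on $h\mathbb{Z}^d$ with period $2$ in each
variable. With $e_j$ the $j$-th coordinate vector, the stencil
\begin{equation}\label{eq:stencil}
(A_hv)(x)=cv(x)+\frac1{h^2}\sum_{j=1}^d\bigl(2v(x)-v(x-he_j)-v(x+he_j)\bigr)
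\end{equation}
defines an operator $A_h^P$ on $V_h^P$ and, when the boundary values are set to
zero, an operator $A_h^D$ on $V_h^D$. Both are symmetric and positive definite.

\subsection{Relation between the two problems}

Let $\sigma_j$ be the operator on $V_h^P$ induced by the reflection
$x_j\mapsto-x_j$. We call $v$ \emph{odd} if $\sigma_jv=-v$ for all $j$. An odd
function vanishes wherever some $x_j$ is an integer, since then
$-x_j\equiv x_j \pmod 2$. Every $u\in V_h^D$ has exactly one odd extension
$E_hu\in V_h^P$. Each value of $u$ is copied, up to sign, to $2^d$ nodes of the
period cell, so $R_h=2^{-d}E_h^T$ satisfies
\begin{equation}\label{eq:RE}
R_hE_h=I.
\end{equation}
These are the operators $E_{o,h}^{\otimes d}$ and $R_{o,h}^{\otimes d}$
of~\cite{RGZ}.

\subsubsection{LFA-compatibility}

We state the definition from~\cite{RGZ} with two step sizes $h$ and $h'$,
possibly equal, so that it includes the grid transfers.

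\begin{definition}\label{def:comp}
A pair of linear operators $M^D:V_h^D\to V_{h'}^D$ and $M^P:V_h^P\to V_{h'}^P$
is \emph{LFA-compatible} if
\[
M^D=R_{h'}M^PE_h
\quad\mbox{and}\quad
M^P\range(E_h)\subseteq\range(E_{h'}).
\]
\end{definition}

For brevity we write $M$ for the pair and call it \emph{compatible}. A formula
without superscripts is read once with $D$ and once with $P$. The definition,
the next lemma, and Theorems~\ref{thm:iter} and~\ref{thm:main} apply to
arbitrary vector spaces $V_h^D$, $V_h^P$ and arbitrary linear maps $E_h$, $R_h$
satisfying~\eqref{eq:RE}.

\begin{lem}\label{lem:key}
The pair $M$ is compatible if and only if
\begin{equation}\label{eq:key}
M^PE_h=E_{h'}M^D.
\end{equation}
Consequently the identity is compatible, and so are linear combinations,
products and inverses of compatible pairs, whenever they are defined.
\end{lem}

\begin{proof}
If $M$ is compatible and $u\in V_h^D$, then $M^PE_hu=E_{h'}w$ for some $w$, and
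applying $R_{h'}$ gives $w=M^Du$. Conversely, \eqref{eq:key} exhibits the
inclusion of ranges, and applying $R_{h'}$ to it gives $R_{h'}M^PE_h=M^D$.

Relation~\eqref{eq:key} holds for $M=I$ and is linear in $M$. For a product,
with the subscripts of $E$ omitted,
$M_1^PM_2^PE=M_1^PEM_2^D=EM_1^DM_2^D$. For an inverse,
multiply~\eqref{eq:key} by $(M^P)^{-1}$ on the left and by $(M^D)^{-1}$ on the
right.
\end{proof}

The same characterization lets us check the model problem without tensor
products.

\begin{lem}\label{lem:A}
For the stencil~\eqref{eq:stencil} and the odd extension, $A_h$ and $A_h^{-1}$
are compatible.
\end{lem}

\begin{proof}
The function $A_h^PE_hu$ is odd, because $A_h^P$ commutes with every
$\sigma_j$. On $\Omega_h$ it equals $A_h^Du$, because $E_hu$ equals $u$ on
$\Omega_h$ and vanishes on the boundary. Hence it is $E_hA_h^Du$, and
Lemma~\ref{lem:key} applies.
\end{proof}

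\section{Stationary iterations and multigrid}

An iterator $B_h$ defines, for each of the two problems, the iteration
\begin{equation}\label{eq:iter}
u_{i+1}=K_hu_i+B_hf,\qquad K_h=I-B_hA_h.
\end{equation}
The following statement, \cite[Theorem~3.1]{RGZ}, explains why one wants $B_h$
to be compatible.

\begin{thm}\label{thm:iter}
If $A_h$ and $B_h$ are compatible, then $K_h^PE_h=E_hK_h^D$. If moreover
$f^P=E_hf^D$ and $u_0^P=E_hu_0^D$, then $u_i^P=E_hu_i^D$ for all $i$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:key}, $K_h$ is compatible. The claim on the iterates follows
by induction from $K_h^PE_hu_i^D+B_h^PE_hf^D=E_h(K_h^Du_i^D+B_h^Df^D)$.
\end{proof}

\subsection{Two-grid and multigrid methods}

Take levels with step sizes $h,2h,4h,\ldots,H$, where $1/H$ is an integer, and
invertible operators $A_s$ on these levels. On each level $s<H$, let $S_s$ be a
smoother, $I_{s,2s}:V_s\to V_{2s}$ a restriction, and $I_{2s,s}:V_{2s}\to V_s$ a
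prolongation. The multigrid iterator is given by $B_H=A_H^{-1}$ and
\begin{equation}\label{eq:mg}
B_s=\bigl(I-(I-I_{2s,s}B_{2s}I_{s,2s}A_s)(I-S_sA_s)\bigr)A_s^{-1},
\qquad s<H.
\end{equation}
The two-grid method of~\cite{RGZ} is the case $H=2h$, and their multigrid
method is the case $H=1$, where $V_H^D=\{0\}$. We can now prove the main
theorem.

\begin{thm}\label{thm:main}
Suppose that $A_H^{-1}$ is compatible and that $A_s$, $S_s$, $I_{s,2s}$ and
$I_{2s,s}$ are compatible on every level $s<H$. Then $(B_h^D,B_h^P)$ is an
LFA-compatible pair.
\end{thm}

\begin{proof}
The pair $B_H=A_H^{-1}$ is compatible by assumption. If $B_{2s}$ is compatible,
then~\eqref{eq:mg} builds $B_s$ from compatible pairs by differences, products
and one inversion, so $B_s$ is compatible by Lemma~\ref{lem:key}. Induction from
$s=H$ down to $s=h$ gives the result.
\end{proof}

\subsection{Convergence factors}

The asymptotic convergence factor of~\eqref{eq:iter} is the spectral radius
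$\rho(K_h)$. Since $E_h$ is injective, the relation $K_h^PE_h=E_hK_h^D$ says
that $K_h^D$ is similar to the restriction of $K_h^P$ to $\range(E_h)$. For
finite-dimensional spaces and compatible $A_h$ and $B_h$ we thus have
\begin{equation}\label{eq:rho}
\rho(K_h^D)=\rho\bigl(K_h^P|_{\range(E_h)}\bigr)\le\rho(K_h^P).
\end{equation}
The equality is the sense in which compatibility makes the LFA exact. The
inequality can be strict, as we show in Section~\ref{sec:ex}.

For the Dirichlet problem, the equality can be written in terms of symbols. Put
$m=1/H$. For $k\in\mathbb{Z}^d$, taken modulo $2m$, the space of harmonics
$F_k\subseteq V_h^P$ is spanned by the modes $e^{\mathrm{i}\pi l\cdot x}$ with
$l\equiv k\pmod{2m}$. These are the joint eigenspaces of the translations by
$H\mathbb{Z}^d$, and $V_h^P=\bigoplus_kF_k$. If $K_h^P$ commutes with these
translations, it preserves each $F_k$, and the blocks $K_h^P|_{F_k}$ are the
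symbols computed in the LFA. For $k\in\Lambda=\{0,\ldots,m\}^d$, let
\[
F_k^o=\{v\in F_k \mid \sigma_jv=-v \mbox{ for every $j$ with } k_j\in\{0,m\}\}.
\]
In particular, $F_k^o=F_k$ when $0<k_j<m$ for all $j$. The following formula is
a version of the classical analysis in the sine basis~\cite{Stu82}. A space
$F_k^o=\{0\}$ contributes $0$ to the maximum.

\begin{cor}\label{cor:rho}
For the Dirichlet model problem, suppose that $B_h$ is compatible and that
$K_h^P$ commutes with the translations by $H\mathbb{Z}^d$. Then $K_h^P$
preserves each $F_k^o$, and
\[
\rho(K_h^D)=\max_{k\in\Lambda}\rho\bigl(K_h^P|_{F_k^o}\bigr).
\]
\end{cor}

\begin{proof}
Write $v_k$ for the component of $v$ in $F_k$. The reflection $\sigma_j$ maps
$F_k$ onto $F_{k'}$, where $k'$ is $k$ with $k_j$ negated. For odd $v$ we
therefore have $v_{k'}=-\sigma_jv_k$. It follows that
$\Phi v=(v_k)_{k\in\Lambda}$ maps the odd functions into
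$\bigoplus_{k\in\Lambda}F_k^o$. This map is injective, since every index is
obtained from one in $\Lambda$ by changes of sign. It is also onto: for
$w\in F_k^o$, the function $\prod_{j:\,0<k_j<m}(I-\sigma_j)w$ is odd, and its
only component with index in $\Lambda$ is $w$. Finally, $K_h^P$ preserves the
odd functions and $(K_h^Pv)_k=K_h^Pv_k$. Hence $K_h^P$ preserves each $F_k^o$,
and $\Phi$ carries $K_h^P|_{\range(E_h)}$ to the direct sum of the blocks
$K_h^P|_{F_k^o}$. Now use~\eqref{eq:rho}.
\end{proof}

\section{Examples and extensions}\label{sec:ex}

The proof of Lemma~\ref{lem:A} uses two properties of the stencil: it commutes
with the reflections, and at an interior node it reads only nodes of the closed
cube. Full weighting and $d$-linear interpolation have both properties, so they
are compatible. The same is true of the operator $L$ that keeps from $A_h$
either the diagonal alone, or the diagonal and the couplings in the direction
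$e_1$. It is also true of the multiplications $\chi_0$ and $\chi_1$ by the
indicators of the nodes where $\sum_{j\in J}x_j/h$ is even and odd,
respectively. Here $J=\{1,\ldots,d\}$ for the first choice of $L$, and
$J=\{2,\ldots,d\}$ for the second. By Lemma~\ref{lem:key}, each of the formulas
\[
S_h=\omega L^{-1},\qquad S_h=p(A_h),\qquad
I-S_hA_h=(I-\chi_1L^{-1}A_h)(I-\chi_0L^{-1}A_h)
\]
then defines a compatible smoother, provided the weight $\omega$ and the
polynomial $p$ are the same for both problems. This covers weighted point and
line Jacobi, polynomial smoothers, red-black Gauss--Seidel and zebra line
relaxation. On a level $s$, the periodic versions of all these components
commute with the translations by $2s\mathbb{Z}^d$, so Corollary~\ref{cor:rho}
applies to the resulting cycles.

The restriction to odd functions in~\eqref{eq:rho} cannot be dropped. Take
$d=1$, $H=2h$, Jacobi with $\omega=1$, full weighting and linear interpolation,
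and put $\mu=2/(2+ch^2)$. The even mode $\cos(\pi x/h)$ is an eigenvector of
$A_h^P$. It is multiplied by $-\mu$ in the smoothing step and annihilated by full
weighting, so $\rho(K_h^P)\ge\mu$. For the Dirichlet problem, $I-S_hA_h$ has
energy norm $\mu\cos(\pi h)$. The coarse-grid correction has energy norm at most
$1$, because $I_{h,2h}=\frac12I_{2h,h}^T$ and
\[
I_{h,2h}A_hI_{2h,h}=A_{2h}-\tfrac c8\operatorname{tridiag}(-1,2,-1)\le A_{2h}.
\]
Thus $\rho(K_h^D)\le\mu\cos(\pi h)<\rho(K_h^P)$.

Neumann and mixed conditions require only a different $E_h$, as proposed
in~\cite{RGZ}. Let each face of the cube carry a homogeneous Dirichlet or
Neumann condition, the latter discretized with mirror ghost values. The
unknowns sit at the nodes of the closed cube that lie on no Dirichlet face. Let
$E_h$ reflect oddly across the Dirichlet faces and evenly across the Neumann
faces, and let $R_h$ read off the values at the original nodes. The period is
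$2$ in a direction whose two faces carry the same condition, and $4$ otherwise.
Then~\eqref{eq:RE} holds. The periodic stencil commutes with the reflections in
the faces, and $E_hu$ supplies exactly the required zero and ghost values, so
the proof of Lemma~\ref{lem:A} gives~\eqref{eq:key} for $A_h$. The non-periodic
matrix is invertible because $A_h^PE_h$ is injective. Therefore
Theorems~\ref{thm:iter} and~\ref{thm:main} and relation~\eqref{eq:rho} hold for
these problems too, whenever the smoothers and the grid transfers are
compatible with this extension.

\end{document}
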